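# Parallel Complexity of Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parallel rounds of gradient evaluations are needed to compute the iterates of SGD with momentum, once the data order and the noise are fixed. For $T$ steps of size $\eta$ on $L$-smooth losses, Picard iteration takes about $\eta LT$ rounds. We prove that for any sequence of convex losses the optimal number of rounds is $\Theta(\sqrt{\eta LT\log(1/\varepsilon)})$ at polynomially small accuracy $\varepsilon$, provided that $\eta L$ is a constant factor below $2(1-\beta)/(1+\beta)$, where $\beta$ is the momentum. This threshold is exact: above it, Picard iteration is optimal. We also determine the complexity for weakly convex losses. In particular, single-sample SGD on convex losses with step size of order $T^{-1/2}$ can be reproduced in $\tilde O(T^{1/4})$ rounds with $\tilde O(T)$ gradients in total.

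## 1 Introduction

Parallel hardware is usually applied to SGD by changing the algorithm, for example by enlarging the batch or averaging independent runs. The modified algorithm may reach a similar loss, but it follows a different path. Its implicit bias, stability, privacy and stationary law all need a new analysis. In this work, we ask how fast one can compute the original run

$$u_t=\beta u_{t-1}+(1-\beta)\,\eta\nabla f_t(x_t^*),\qquad x_{t+1}^*=x_t^*-u_t,\qquad t=0,\dots,T-1, \tag{1.1}$$

with $u_{-1}=0$. Here $f_t$ is the loss used at step $t$. The losses are fixed in advance and need not be related to one another. This covers i.i.d. sampling, shuffling and multiple epochs. It also covers Langevin dynamics, since injected noise is a linear term in $f_t$.

The standard approach is *Picard iteration*. One guesses the whole trajectory, evaluates all $T$ gradients along the guess in parallel, accumulates them into a new guess, and repeats. This takes $O(\eta LT+\log(1/\varepsilon))$ rounds, which gives no saving when $\eta\asymp1/L$. If $\beta=0$ and every $f_t$ is the same convex quadratic, Chebyshev approximation reduces the dependence on $\eta LT$ to a square root. That argument needs a linear map that does not change over time. To the best of our knowledge, it has been open whether any bound sublinear in $\eta LT$ holds for general smooth convex losses.

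We resolve this question.

- In Theorem 1, we compute the entire trajectory on $\tau$-weakly convex losses in $\tilde O(1+\sqrt{\eta LT}+\eta T\sqrt{L\tau})$ rounds, whenever $\eta L$ is a constant factor below $2(1-\beta)/(1+\beta)$.
- In Theorem 2, we reduce the total number of gradients by subsampling the time steps. For convex losses, fixed $\beta$ and $\eta L\le T^{-1/3}$, the total is within a logarithmic factor of the sequential cost.
- In Theorems 3 and 4, we prove matching lower bounds on both sides of the threshold. They hold for all randomized algorithms with polynomially many queries, in dimension $O(T\log T)$.

Our main technique is to **run Nesterov's acceleration in the space of trajectories**. With exponential weights in time, the estimate that keeps two runs of momentum SGD close becomes a strong monotonicity inequality. It can take the place of strong convexity in an accelerated analysis. Subsampling is cheap because the position at time $t$ is independent of whether step $t$ is sampled.

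### 1.1 Organization

Section 2 reviews earlier work. Section 3 gives the model and the algorithm. Section 4 states the results, and Section 5 outlines the arguments. Complete proofs are in Appendices A–C.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for the projection onto a closed convex set $C$. Throughout,

$$\ell:=\eta L,\qquad S:=\eta LT,\qquad B:=\frac{1+\beta}{2(1-\beta)},\qquad \chi:=B\ell,\qquad \Gamma:=\eta\tau T+\log\frac T\varepsilon .$$

The threshold above is $\chi=1$. The notation $O_\gamma(\cdot)$ hides factors depending only on $\gamma$, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Related Work

**Parallel-in-time computation.** Picard iteration and parareal (Lions et al., 2001) are classical methods for differential equations. Lubich (1992) studied Chebyshev acceleration of Picard iteration for linear systems. The approximation of $x^T$ by a polynomial of degree $O(\sqrt{T\log(1/\varepsilon)})$ is due to Newman and Rivlin (1976); see Sachdeva and Vishnoi (2014). Theorem 1 is a nonlinear, time-varying counterpart of these results.

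In machine learning, Picard iteration is used for diffusion models (Shih et al., 2023) and log-concave sampling (Shen and Lee, 2019; Anari et al., 2024; Zhou and Sugiyama, 2025). Newton-type solvers for nonlinear recursions (Lim et al., 2024; Gonzalez et al., 2025) can be much faster, with guarantees that depend on the regularity of the Jacobians and on how quickly the recursion forgets its past. Methods that preserve the sequential output of SGD have relied on sparsity (Pan et al., 2016) or on linearizing the updates (Maleki et al., 2017).

**Parallel optimization.** The number of rounds needed to find *some* near-minimizer has been studied extensively (Cotter et al., 2011; Bubeck et al., 2019; Woodworth et al., 2021). Those algorithms are free to leave the path of SGD, so they do not solve our problem. Our lower bounds use the random rotation method from this literature (Woodworth and Srebro, 2016) with a new hard instance.

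**Contraction of momentum methods.** Nonexpansiveness of gradient steps underlies the stability analysis of Hardt et al. (2016). Momentum methods can be unstable (Attia and Koren, 2021), and positive results appear in Lei et al. (2026). Cheng and Glasgow (2025) bound the distance between two momentum runs on a weakly convex objective through the auxiliary sequence $(x_t-\beta x_{t-1})/(1-\beta)$ and a martingale argument. Our Lemma 6 uses the same sequence, which also appears in Ghadimi et al. (2015). Exponentially weighted inequalities of this kind are standard in control (Lessard et al., 2016). The value $2(1-\beta)/(1+\beta)$ also arises there, from the circle criterion for convergence of the heavy ball method (Ugrinovskii et al., 2022).

**Acceleration with a monotone term.** Treating the time derivative as a monotone operator is classical (Lions, 1969). Chen et al. (2017) accelerate the gradient part of a monotone variational inequality. Their result does not apply directly, since the linear part of the explicit recursion (1.1) is not monotone. Our gradient estimator and anchor points follow Katyusha and its loopless variant (Allen-Zhu, 2017; Kovalev et al., 2020).

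## 3 Problem Setup

An algorithm is given $x_0^*\in\mathbb R^d$ and the parameters $T\ge2$, $\eta>0$, $\beta\in[0,1)$, $L$, $\tau$ and $\varepsilon\in(0,1/2]$. In each *round* it submits a list of pairs $(t,y)$ and receives $f_t(y)$ and $\nabla f_t(y)$ for each pair. After $R$ rounds it outputs $\hat x_0,\dots,\hat x_T$. We call it *$\varepsilon$-accurate* if, on every instance satisfying the assumptions in Section 3.1,

$$\mathbb E\max_{t\le T}\|\hat x_t-x_t^*\|^2\le\varepsilon^2D^2,\qquad D:=\max_{t\le T}\|x_t^*-x_0^*\|. \tag{3.1}$$

The expectation is over the randomness of the algorithm only.

We set $f_T:=0$, so that every iterate has a loss attached to it. A trajectory $(x_0,\dots,x_T)$ is *driven by the inputs* $(q_0,\dots,q_T)$ if

$$x_0=x_0^*,\qquad u_{-1}=0,\qquad u_t=\beta u_{t-1}+(1-\beta)q_t,\qquad x_{t+1}=x_t-u_t. \tag{3.2}$$

Thus $x^*$ is driven by $q_t^*=\eta\nabla f_t(x_t^*)$.

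Algorithm 1 has parameters $\mu>0$ and $p\in(0,1]$, from which we define

$$\theta:=\frac{\sqrt\mu}{4},\qquad \sigma:=\frac{3\theta\chi(1-p)}{p},\qquad \phi_t(x):=\eta f_t(x)+\frac{\mu\ell}{2}\|x\|^2 .$$

> **Algorithm 1: Accelerated Picard Iteration**
>
> Set $x_t=w_t=a_t=x_0^*$ for $0\le t\le T$. In a preliminary round, compute and store every $\nabla\phi_t(a_t)$. Repeat the following $R$ times, then output $x$.
>
> 1. For all $t$ in parallel, set $y_t=\theta x_t+\sigma a_t+(1-\theta-\sigma)w_t$ and draw an independent $I_t\sim\mathrm{Bernoulli}(p)$. If $I_t=1$, query $f_t$ at $y_t$ and at $w_t$. Set
> $$g_t=\nabla\phi_t(a_t)+\frac{I_t}{p}\big(\nabla\phi_t(y_t)-\nabla\phi_t(a_t)\big).$$
> 2. Let $x^+$ be the trajectory driven by the inputs
> $$q_t=g_t-\mu\ell\,x_t^++4\theta\ell\,(x_t^+-x_t).$$
> 3. Set $w_t^+=y_t+\theta(x_t^+-x_t)$. If $I_t=1$, set $a_t^+=w_t$ and store its gradient. Otherwise set $a_t^+=a_t$.
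> 4. Replace $(x,w,a)$ by $(x^+,w^+,a^+)$.

Step 2 is explicit, because $x_t^+$ depends only on $q_0,\dots,q_{t-1}$, and it makes no queries. It is an affine recursion with scalar coefficients, so a parallel prefix computation evaluates it in depth $O(\log T)$. For $p=1$ we have $\sigma=0$ and $g_t=\nabla\phi_t(y_t)$. The anchors $a_t$ can then be dropped, and the algorithm is deterministic with $T$ queries per round.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Each $f_t:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.

**Assumption 2 (Weak convexity).** For some $\tau\in[0,L]$, each $f_t+\frac\tau2\|\cdot\|^2$ is convex.

**Remark 1.** The case $\tau=0$ is convexity, and $\tau=L$ allows all smooth losses. We need no bound on the gradients or their variance, no higher-order smoothness, and no minimizer.

**Remark 2 (Cost model).** We count rounds and oracle queries. Algorithm 1 also uses $O(Td)$ memory and $O(Td)$ arithmetic operations per round, for every $p$.

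## 4 Main Results

### 4.1 Upper Bounds

**Theorem 1 (Rounds, full version in Theorem B.1).** Let Assumptions 1 and 2 hold, and let $\chi\le1-\gamma$ for some $\gamma\in(0,1)$. There is a deterministic $\varepsilon$-accurate algorithm that makes $T$ queries per round and whose number of rounds is

$$O\Big(\frac{\sqrt{S\Gamma}}{\gamma}+\Gamma\Big)=O_\gamma\Big(\sqrt{\eta LT\log\frac T\varepsilon}+\eta T\sqrt{L\tau}+\log\frac T\varepsilon\Big). \tag{4.1}$$

The first term on the right of (4.1) is the cost for convex losses. The second is the cost of negative curvature, and it is smaller than the Picard bound $\eta LT$ by a factor $\sqrt{L/\tau}$. For plain SGD, the theorem covers every step size $\eta<2/L$.

**Theorem 2 (Total queries).** Under the same conditions, there is a randomized $\varepsilon$-accurate algorithm whose number of rounds satisfies (4.1) and whose expected total number of queries is

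$$O_\gamma\big(T\Gamma+T\sqrt\chi\,S^{1/4}\Gamma^{3/4}\big).$$

For convex losses and fixed $\beta,\gamma$, the bounds compare as follows, up to logarithmic factors.

| Order of $\eta L$ | Rounds, Picard | Rounds, Theorem 2 | Queries, Picard | Queries, Theorem 2 |
|---|---|---|---|---|
| $1$ | $T$ | $T^{1/2}$ | $T^2$ | $T^{5/4}$ |
| $T^{-1/3}$ | $T^{2/3}$ | $T^{1/3}$ | $T^{5/3}$ | $T$ |
| $T^{-1/2}$ | $T^{1/2}$ | $T^{1/4}$ | $T^{3/2}$ | $T$ |

The last row is the usual step size for noisy gradients. Its $T^{1/4}$ rounds are also what accelerated minibatch SGD needs to reach the statistical rate with $T$ samples (Cotter et al., 2011). Here the same number of rounds yields the actual iterates of SGD with batch size one.

Since the path is preserved, guarantees for the sequential method carry over. We give one example.

**Corollary (Sampling).** Let $F$ be $m$-strongly convex and $L$-smooth, let $\kappa=L/m$, and let $x_0^*$ lie within $\sqrt{d/m}$ of its minimizer. For $\varepsilon_0\in(0,1]$, one can draw a point whose law is within $\varepsilon_0\sqrt{d/m}$ of $\pi_F\propto e^{-F}$ in 2-Wasserstein distance, using $O(\sqrt\kappa\log(2\kappa/\varepsilon_0))$ rounds and $\tilde O(\kappa^2/\varepsilon_0^2)$ queries in expectation.

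The round bounds of the Picard-based log-concave samplers cited in Section 2 are at least linear in $\kappa$. Faster mixing of kinetic dynamics (Cao et al., 2023) is another route to a $\sqrt\kappa$ dependence. The corollary needs only the ordinary Langevin chain.

### 4.2 Lower Bounds

Below, $C$ is a universal constant. The algorithm may be randomized, and it makes at most $N\ge1$ queries in $R$ rounds.

**Theorem 3 (Below the threshold).** Let $\chi\le1$, $\;1\le\log\frac1{4\varepsilon}\le S$, and $d\ge CT\log(2N)$. Every $\varepsilon$-accurate algorithm satisfies

$$R>\frac1{192}\sqrt{S\Big(\eta\tau T+\log\frac1{4\varepsilon}\Big)}-1 .$$

If also $\varepsilon\le1/T$ and $\gamma$ is fixed, this matches (4.1) up to a constant factor for every $\tau\in[0,L]$.

**Theorem 4 (Above the threshold).** Let $\chi\ge1+\gamma$ for some $\gamma\in(0,1]$. Let $\eta L(1-\beta)\le4$, $\;\varepsilon\le1/4$, and $d\ge C(T+\gamma^{-4}\log(2N))$. Even for $\tau=0$, every $\varepsilon$-accurate algorithm satisfies

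$$R>\frac{\gamma}{300}\,T\sqrt{\eta L(1-\beta)}-1 .$$

Picard iteration is $\varepsilon$-accurate after $O(T\sqrt{\eta L(1-\beta)}+\log(1/\varepsilon))$ rounds.

The condition $\eta L(1-\beta)\le4$ includes every step size at which (1.1) is stable on the quadratic $\frac L2\|x\|^2$. When $\chi\asymp1$, we have $T\sqrt{\eta L(1-\beta)}\asymp S$. So for convex losses, the complexity jumps from $\tilde\Theta(\sqrt S)$ to $\Theta(S)$ as $\chi$ passes from $1-\gamma$ to $1+\gamma$.

**Remark 3.** Both lower bounds hold when only $x_T^*$ is required. They also hold when a query reveals the germ of $f_t$ at the query point, so Hessians do not help in the worst case. The hard losses change with $t$ and are not i.i.d.

## 5 Proof Sketch

The upper bound combines a **contraction** inequality for the linear recursion (3.2) with a **descent** inequality for the losses. For sequences indexed by $0\le t\le T$, define

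$$\omega_t:=(1+16\mu\ell)^{-t},\qquad \langle v,v'\rangle_\omega:=\sum_{t=0}^T\omega_t\langle v_t,v_t'\rangle,\qquad \|v\|_\omega^2:=\langle v,v\rangle_\omega .$$

### 5.1 Contraction

**Lemma 5 (Auxiliary sequence).** Let $x,x'$ be driven by $q,q'$. Put $e=x-x'$, $\;\delta=q-q'$ and $z_t=-\sum_{j<t}\delta_j$. Then

$$e_t=-\sum_{j<t}(1-\beta^{t-j})\,\delta_j=z_t+\sum_{j<t}\beta^{t-j}\delta_j .$$

Equivalently, $z_t=(e_t-\beta e_{t-1})/(1-\beta)$ for $t\ge1$. This sequence evolves as if there were no momentum. Telescoping $\|z_t\|^2$ against the decreasing weights gives the next lemma.

**Lemma 6 (Contraction).** In the setting of Lemma 5, if $\chi\le1$, then

$$\langle\delta,e\rangle_\omega\le-4\mu\ell\|e\|_\omega^2+(1+8\mu)B\|\delta\|_\omega^2 .$$

The negative term acts as strong convexity of order $\mu\ell$ against smoothness of order $\ell$. The positive term must be absorbed by cocoercivity of the gradients, which supplies about $\|\delta\|_\omega^2/\ell$. This is possible when $B\ell<1$.

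### 5.2 Descent

We measure progress by Bregman divergences from the true iterates:

$$\psi_t(v):=\phi_t(v)-\phi_t(x_t^*)-\langle\nabla\phi_t(x_t^*),v-x_t^*\rangle,\qquad \Psi(w):=\sum_{t=0}^T\omega_t\psi_t(w_t).$$

With $c:=(\sigma+\gamma\theta/4)/p$, the potential is

$$V:=\Psi(w)+c\,\Psi(a)+2\theta(\theta+\mu)\ell\,\|x-x^*\|_\omega^2 .$$

**Lemma 7 (Descent).** Let Assumptions 1 and 2 hold, and suppose that

$$\chi\le1-\gamma,\qquad \frac\tau L\le\mu\le\frac{\gamma^2}{1600},\qquad \max\{\theta,\sqrt{\theta\chi}\}\le p\le1. \tag{5.1}$$

Then each iteration of Algorithm 1 satisfies $\mathbb E[V^+\mid x,w,a]\le(1-\gamma\theta/16)V$.

Removing the weights costs a factor $e^{16\mu S}$. The number of rounds is therefore of order $(\mu S+\log(T/\varepsilon))/\sqrt\mu$, and the choice $\mu=\Gamma/S$ gives (4.1).

### 5.3 Hiding a Rotating Path

For the lower bounds, we prescribe a path that rotates through a sequence of random orthonormal directions. Each loss is the squared distance to a ball with one cap removed, minus a quadratic if $\tau>0$. The cap pushes the iterate along the path. It can be detected only by a query that is correlated with the current directions, so each round uncovers at most three new directions.

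Below the threshold, turning by an angle $\nu$ in one step shrinks the iterate by a relative amount of order $\nu^2/\ell$. We can afford a total shrinkage of $\varepsilon$, and negative curvature restores $\eta\tau$ per step. This allows about $T\nu\asymp\sqrt{S(\eta\tau T+\log(1/\varepsilon))}$ directions. Above the threshold, momentum sustains the rotation with no shrinkage at all.

## 6 Conclusion

We determined the number of parallel rounds needed to compute a run of momentum SGD to high accuracy on smooth weakly convex losses. We also located the step size at which the square-root saving disappears. It remains open what happens at $\chi=1$, and whether $\tilde O(T)$ queries suffice for $\tilde O(\sqrt T)$ rounds when $\eta L\asymp1$. Adaptive step sizes and clipping are not covered by our analysis.

## A Technical Lemmas

**Lemma A.1 (Nesterov, 2004, Theorem 2.1.5).** If $\psi$ is convex on $\mathbb R^d$ with an $M$-Lipschitz gradient, then for all $v,y$,

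$$\frac{\|\nabla\psi(v)-\nabla\psi(y)\|^2}{2M}\le\psi(v)-\psi(y)-\langle\nabla\psi(y),v-y\rangle\le\frac M2\|v-y\|^2 .$$

**Lemma A.2 (Ball, 1997, Lemma 2.2).** Let $n$ be uniform on the unit sphere of a $k$-dimensional subspace of $\mathbb R^d$. For every $y\in\mathbb R^d$ and $\alpha\in(0,1)$, we have $\mathbb P(\langle n,y\rangle>\alpha\|y\|)\le e^{-k\alpha^2/2}$.

*Proof of Lemma 5.* The two momenta at step $i$ differ by $(1-\beta)\sum_{j\le i}\beta^{i-j}\delta_j$. Summing over $i<t$ gives $-e_t=\sum_{j<t}(1-\beta^{t-j})\delta_j$. ∎

**Lemma A.3 (Picard iteration).** Let $x_t^{(0)}=x_0^*$, and let $x^{(r+1)}$ be driven by the inputs $\eta\nabla f_t(x_t^{(r)})$. Under Assumption 1, with $\rho=\min\{2\ell,\sqrt{2\ell(1-\beta)}\}$,

$$\max_t\|x_t^{(r)}-x_t^*\|\le2^{-r}e^{\rho T}D .$$

*Proof.* By Lemma 5, one iteration multiplies $\max_te^{-\rho t}\|x_t^{(r)}-x_t^*\|$ by at most $\ell\sum_{i\ge1}(1-\beta^i)e^{-\rho i}$. We have

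$$1-\beta^i\le\min\{1,(1-\beta)i\},\qquad \sum_{i\ge1}e^{-\rho i}\le\frac1\rho,\qquad \sum_{i\ge1}ie^{-\rho i}=\frac1{4\sinh^2(\rho/2)}\le\frac1{\rho^2}.$$

So the factor is at most $\min\{\ell/\rho,\ \ell(1-\beta)/\rho^2\}\le1/2$. ∎

## B Proof of the Upper Bounds

### B.1 Overview and Main Theorem

We first derive the theorems from Lemma 7, and then prove Lemmas 6 and 7. Put $M:=(1+\mu)\ell$. Under (5.1), each $\psi_t$ is convex with an $M$-Lipschitz gradient, and both $\psi_t$ and $\nabla\psi_t$ vanish at $x_t^*$. Condition (5.1) also gives

$$M\le2\ell,\qquad\theta\le\frac\gamma{160},\qquad\sigma\le3\sqrt{\theta\chi}\le\frac14,\qquad c\le\frac{13}4,\qquad(1+8\mu)(1+\mu)\le1+\frac\gamma4. \tag{B.1}$$

**Theorem B.1.** Under Assumptions 1 and 2 and condition (5.1), the output of Algorithm 1 satisfies

$$\mathbb E\max_t\|x_t-x_t^*\|^2\le\frac{40T}{\mu}\exp\Big(16\mu S-\frac{\gamma\theta R}{16}\Big)D^2 .$$

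*Proof.* By Lemma A.1, $0\le\psi_t(x_0^*)\le\ell D^2$. At initialization the terms with $t=0$ vanish, so by (B.1) the initial potential is at most $5\ell TD^2$. At all times,

$$V\ge2\theta^2\ell\,\omega_T\max_t\|x_t-x_t^*\|^2\ge\frac{\mu\ell}{8}e^{-16\mu S}\max_t\|x_t-x_t^*\|^2 .$$

Applying Lemma 7 to each of the $R$ iterations gives the claim. ∎

*Proof of Theorems 1 and 2.* Note that $\Gamma\ge\log4$ and $S\le2T$.

(1) **Case** $\Gamma/S\le\gamma^2/1600$. Take $\mu=\Gamma/S$, which is at least $\tau/L$, and

$$R=\Big\lceil\frac{352\,\Gamma}{\gamma\theta}\Big\rceil=\Big\lceil\frac{1408\sqrt{S\Gamma}}{\gamma}\Big\rceil .$$

Since $1/\mu\le2T$ and $e^{-\Gamma}\le\varepsilon/T\le1/4$, Theorem B.1 bounds the error by $80T^2e^{-6\Gamma}D^2\le\varepsilon^2D^2$. The choice $p=1$ gives Theorem 1.

For Theorem 2, take $p=\max\{\theta,\sqrt{\theta\chi}\}$. The expected number of queries is at most

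$$T+2pTR=O\Big(\frac{T\Gamma}{\gamma}\Big(1+\sqrt{\chi/\theta}\Big)\Big),$$

and $\theta^{-1/2}=2(S/\Gamma)^{1/4}$.

(2) **Case** $\Gamma/S>\gamma^2/1600$. Now $S\le40\sqrt{S\Gamma}/\gamma$ and $S\le1600\,\Gamma/\gamma^2$. By Lemma A.3, Picard iteration is $\varepsilon$-accurate after $O(S+\log(1/\varepsilon))$ rounds of $T$ queries each. This meets the bounds of both theorems. ∎

### B.2 Proof of Contraction Lemma 6

Since $z_{t+1}=z_t-\delta_t$, we have

$$2\langle\delta_t,z_t\rangle=\|z_t\|^2-\|z_{t+1}\|^2+\|\delta_t\|^2 .$$

Multiply by $\omega_t$ and sum over $t$. Using $z_0=0$ and $\omega_{t-1}-\omega_t=16\mu\ell\,\omega_t$, and dropping $-\omega_T\|z_{T+1}\|^2$, we get

$$\langle\delta,z\rangle_\omega\le-8\mu\ell\|z\|_\omega^2+\tfrac12\|\delta\|_\omega^2. \tag{B.2}$$

The weights decrease, so Lemma 5 gives $\sqrt{\omega_t}\|e_t-z_t\|\le\sum_{j<t}\beta^{t-j}\sqrt{\omega_j}\|\delta_j\|$. By Young's convolution inequality,

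$$\|e-z\|_\omega\le\frac{\beta}{1-\beta}\|\delta\|_\omega=\big(B-\tfrac12\big)\|\delta\|_\omega .$$

It follows that

$$\langle\delta,e-z\rangle_\omega\le\big(B-\tfrac12\big)\|\delta\|_\omega^2,\qquad \|z\|_\omega^2\ge\tfrac12\|e\|_\omega^2-B^2\|\delta\|_\omega^2 .$$

Combining these with (B.2),

$$\langle\delta,e\rangle_\omega\le-4\mu\ell\|e\|_\omega^2+(B+8\mu\ell B^2)\|\delta\|_\omega^2 .$$

The lemma follows from $B\ell=\chi\le1$. ∎

### B.3 Proof of Descent Lemma 7

All expectations are conditional on $(x,w,a)$. Define

$$e=x-x^*,\qquad e^+=x^+-x^*,\qquad\Delta=x^+-x,$$

$$G_t=\nabla\psi_t(y_t),\qquad H_t=\nabla\psi_t(y_t)-\nabla\psi_t(a_t),\qquad\xi_t=(I_t/p-1)H_t .$$

Then $g_t=\nabla\phi_t(y_t)+\xi_t$ and $q_t^*=\nabla\phi_t(x_t^*)-\mu\ell x_t^*$. The inputs that drive $x^+$ and $x^*$ therefore differ by

$$\delta=G+\xi-\mu\ell e^++4\theta\ell\Delta .$$

**Step 1: the linear recursion.** The vectors $e_t^+$ and $\Delta_t$ depend only on $I_0,\dots,I_{t-1}$. The vector $\xi_t$ depends only on $I_t$ and has mean zero. So every cross term containing $\xi_t$ vanishes in expectation. Using $2\langle\Delta,e^+\rangle_\omega=\|e^+\|_\omega^2-\|e\|_\omega^2+\|\Delta\|_\omega^2$, we obtain

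$$\mathbb E\langle\delta,e^+\rangle_\omega=\mathbb E\Big[\langle G,e^+\rangle_\omega-\mu\ell\|e^+\|_\omega^2+2\theta\ell\big(\|e^+\|_\omega^2-\|e\|_\omega^2+\|\Delta\|_\omega^2\big)\Big]. \tag{B.3}$$

By the same independence, Young's inequality, and $1+4/\gamma\le5/\gamma$,

$$\mathbb E\|\delta\|_\omega^2\le\frac{1-p}{p}\|H\|_\omega^2+\Big(1+\frac\gamma4\Big)\|G\|_\omega^2+\frac{10\mu^2\ell^2}{\gamma}\mathbb E\|e^+\|_\omega^2+\frac{160\,\theta^2\ell^2}{\gamma}\mathbb E\|\Delta\|_\omega^2 .$$

Let $B'=(1+8\mu)B$. By (B.1), $B'M\le(1+\gamma/4)\chi$. Since $(1+\gamma/4)^2(1-\gamma)\le1-\gamma/2$, this gives

$$B'\Big(1+\frac\gamma4\Big)\le\frac{1-\gamma/2}{M},\qquad B'\ell\le1,\qquad B'\,\frac{1-p}p\le\frac{\sigma}{2\theta M}.$$

Also $10\mu\le\gamma$ and $160\,\theta\le\gamma$. Hence

$$B'\,\mathbb E\|\delta\|_\omega^2\le\frac{\sigma}{2\theta M}\|H\|_\omega^2+\frac{1-\gamma/2}{M}\|G\|_\omega^2+\mu\ell\,\mathbb E\|e^+\|_\omega^2+\theta\ell\,\mathbb E\|\Delta\|_\omega^2. \tag{B.4}$$

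Lemma 6 applies to $x^+$ and $x^*$ for every outcome of the $I_t$. Taking expectations and substituting (B.3) and (B.4),

$$\begin{aligned}\mathbb E\langle G,e^+\rangle_\omega\le{}&2\theta\ell\|e\|_\omega^2-2(\theta+\mu)\ell\,\mathbb E\|e^+\|_\omega^2-\theta\ell\,\mathbb E\|\Delta\|_\omega^2\\&+\frac{1-\gamma/2}{M}\|G\|_\omega^2+\frac{\sigma}{2\theta M}\|H\|_\omega^2.\end{aligned} \tag{B.5}$$

**Step 2: the losses.** Fix $t$ and drop it from the notation. Let $A(v)=\psi(y)+\langle G,v-y\rangle$ be the linearization of $\psi$ at $y$. We have $w^+-y=\theta\Delta$ and $w^+=(1-\theta-\sigma)w+\sigma a+\theta x^*+\theta e^+$. The upper bound in Lemma A.1 gives

$$\psi(w^+)\le(1-\theta-\sigma)A(w)+\sigma A(a)+\theta A(x^*)+\theta\langle G,e^+\rangle+\theta^2\ell\|\Delta\|^2 .$$

The lower bound in Lemma A.1 gives

$$A(w)\le\psi(w)-\frac{\|G-\nabla\psi(w)\|^2}{2M},\qquad A(a)\le\psi(a)-\frac{\|H\|^2}{2M},\qquad A(x^*)\le-\frac{\|G\|^2}{2M},$$

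and also $\|\nabla\psi(w)\|^2\le2M\psi(w)$. By Young's inequality,

$$\|G\|^2\le(1+\gamma/2)\|\nabla\psi(w)\|^2+(1+2/\gamma)\|G-\nabla\psi(w)\|^2 .$$

Multiplying by $(1-\gamma)/(2M)$, we get

$$0\le\Big(1-\frac\gamma2\Big)\psi(w)+\frac2\gamma\cdot\frac{\|G-\nabla\psi(w)\|^2}{2M}-(1-\gamma)\frac{\|G\|^2}{2M}.$$

Add $\theta$ times this inequality to the bound on $\psi(w^+)$. By (B.1), $2\theta/\gamma\le1-\theta-\sigma$, so the terms in $\|G-\nabla\psi(w)\|^2$ have a nonpositive sum. Summing over $t$ with weights $\omega_t$ gives

$$\begin{aligned}\Psi(w^+)\le{}&\Big(1-\sigma-\frac{\gamma\theta}2\Big)\Psi(w)+\sigma\Psi(a)+\theta\langle G,e^+\rangle_\omega+\theta^2\ell\|\Delta\|_\omega^2\\&-\frac{\theta(1-\gamma/2)}{M}\|G\|_\omega^2-\frac{\sigma}{2M}\|H\|_\omega^2.\end{aligned} \tag{B.6}$$

**Step 3: the potential.** Take expectations in (B.6) and substitute (B.5). The terms in $G$, $H$ and $\Delta$ cancel, leaving

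$$\mathbb E\big[\Psi(w^+)+2\theta(\theta+\mu)\ell\|e^+\|_\omega^2\big]\le\Big(1-\sigma-\frac{\gamma\theta}2\Big)\Psi(w)+\sigma\Psi(a)+2\theta^2\ell\|e\|_\omega^2 .$$

The anchor update gives $\mathbb E\Psi(a^+)=p\Psi(w)+(1-p)\Psi(a)$. Since $cp=\sigma+\gamma\theta/4$,

$$\mathbb EV^+\le\Big(1-\frac{\gamma\theta}4\Big)\Psi(w)+\Big(c-\frac{\gamma\theta}4\Big)\Psi(a)+2\theta^2\ell\|e\|_\omega^2 .$$

Finally, $c\le4$ and $\theta/(\theta+\mu)=1/(1+16\theta)\le1-\theta$. So each of the three terms is at most $1-\gamma\theta/16$ times the corresponding term of $V$. ∎

### B.4 Proof of the Sampling Corollary

Take $\beta=0$ and $f_t(x)=F(x)-\sqrt{2/\eta}\,\langle\zeta_t,x\rangle$, with independent standard Gaussian vectors $\zeta_t$. Then (1.1) is the Langevin chain. For $\eta\le2/(m+L)$, Theorem 1 of Dalalyan and Karagulyan (2019) implies

$$W_2(\mathrm{law}(x_T^*),\pi_F)\le(1-m\eta)^T\,W_2(\mathrm{law}(x_0^*),\pi_F)+2\kappa\sqrt{\eta d}. \tag{B.7}$$

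Let $x_F$ be the minimizer of $F$. Strong convexity and integration by parts give $m\,\mathbb E_{\pi_F}\|X-x_F\|^2\le\mathbb E_{\pi_F}\langle\nabla F(X),X-x_F\rangle=d$. So the initial distance in (B.7) is at most $2\sqrt{d/m}$. With

$$\eta=\frac{\varepsilon_0^2m}{64L^2},\qquad T=\Big\lceil\frac{\log(8/\varepsilon_0)}{m\eta}\Big\rceil,$$

the right side of (B.7) is at most $\frac{\varepsilon_0}2\sqrt{d/m}$.

Gradient steps on $F$ are nonexpansive, so $D\le2\sqrt{d/m}+\sqrt{2\eta}\sum_t\|\zeta_t\|$. This gives $(\mathbb ED^2)^{1/2}\le3T\sqrt{d/m}$. Conditionally on the $\zeta_t$, apply Theorem 2 with $\tau=0$, $\gamma=1/2$ and $\varepsilon=\varepsilon_0/(6T)$. This adds at most $\frac{\varepsilon_0}2\sqrt{d/m}$ to the Wasserstein error. The stated costs follow from $\Gamma=O(\log(2\kappa/\varepsilon_0))$, $\;S=O(\kappa\log(8/\varepsilon_0))$ and $\chi\le1/\kappa$. ∎

## C Proof of the Lower Bounds

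### C.1 Preliminaries

For $s\ge0$, let $v(s)$ be the sequence whose $j$-th coordinate, $j\ge1$, is

$$[v(s)]_j=\frac{2\sqrt2}{3}\sin^2\frac{\pi(j-s)}{3}\quad\text{if }s<j<s+3,\qquad [v(s)]_j=0\quad\text{otherwise}.$$

This curve is continuously differentiable, and it is smooth away from the integers. For three angles $\varphi_j$ spaced by $\pi/3$, we have $\sum\sin^4\varphi_j=9/8$ and $\sum\sin^22\varphi_j=\sum\cos^22\varphi_j=3/2$. Therefore

$$\|v(s)\|=1,\qquad\|v'(s)\|=\varsigma:=\frac{2\pi}{\sqrt{27}}\in[1.2,\,1.25],\qquad\|v''(s)\|=\frac{4\pi^2}{\sqrt{243}}<3,$$

where the last identity holds for non-integer $s$. In particular, $v'$ is 3-Lipschitz.

Fix $\nu\in(0,1/8]$. For $0\le t\le T$, view $v_t:=v(t\nu)$ as a vector in $\mathbb R^J$, where $J=\lceil T\nu\rceil+3$. Then

$$\varsigma\nu(1-2\nu)\le\|v_{t+1}-v_t\|\le\varsigma\nu,\qquad\|v_{t+1}-2v_t+v_{t-1}\|\le3\nu^2. \tag{C.1}$$

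For $1\le t<T$, the vectors $v_{t-1},v_t,v_{t+1}$ are supported on $\{j_t,\dots,j_t+3\}$, where $j_t=\lfloor(t-1)\nu\rfloor+1$.

Fix $b\in[0,(1-\beta)/2]$ and a matrix $U\in\mathbb R^{d\times J}$ with orthonormal columns $U_1,\dots,U_J$. The path we will realize is

$$x_t^*=r_tUv_t,\qquad r_t=(1-b)^t .$$

It has $D\le2$. By (3.2), it is driven by $q_0=(x_0^*-x_1^*)/(1-\beta)$ and, for $1\le t<T$,

$$q_t=\frac{(1+\beta)x_t^*-x_{t+1}^*-\beta x_{t-1}^*}{1-\beta}=r_tU(b'v_t+h_t),$$

where

$$b'=\frac{b(1-\beta-b)}{(1-b)(1-\beta)}\in\Big[\frac b2,\,b\Big],\qquad(1-\beta)h_t=(1-b)(v_t-v_{t+1})+\frac{\beta}{1-b}(v_t-v_{t-1}).$$

For unit vectors, $\langle v_t-v_{t\pm1},v_t\rangle=\frac12\|v_t-v_{t\pm1}\|^2$. With (C.1), this gives

$$\langle h_t,v_t\rangle\ge0\ \text{ always},\qquad\langle h_t,v_t\rangle\ge B\varsigma^2\nu^2(1-2\nu)^2\ \text{ if }b=0. \tag{C.2}$$

We can also write

$$(1-\beta)h_t=\Big(1-b-\frac\beta{1-b}\Big)(v_t-v_{t+1})+\frac\beta{1-b}(2v_t-v_{t+1}-v_{t-1}).$$

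Since $(1-b)^2\ge\beta$, the first coefficient lies in $[0,1-\beta]$ and the second lies in $[0,1]$. Hence

$$\|h_t\|\le\varsigma\nu+\frac{3\nu^2}{1-\beta}. \tag{C.3}$$

### C.2 The Hard Instance

**Lemma C.1.** Let $\mu_0\in[0,\tau/L]$, $\;\gamma\in(0,1]$ and $\lambda>0$, and put $k_t=(\mu_0\ell+b')v_t+h_t$. Suppose that $r_T\ge4\varepsilon$ and that, for $1\le t<T$,

$$\langle k_t,v_t\rangle\ge\lambda\ell,\qquad\|k_t\|^2\le(1-\gamma/4)\lambda\ell^2. \tag{C.4}$$

If $d\ge J+\frac{32}{\gamma^2\lambda}\log(2N+2)$, then every $\varepsilon$-accurate algorithm with at most $N$ queries uses $R>T\nu/3-1$ rounds.

*Proof.* **The losses.** By (C.4) and Cauchy–Schwarz, $\lambda<1$. Put $\alpha=\gamma\sqrt\lambda/4\le1/4$. For $1\le t<T$, define

$$n_t=\frac{Uk_t}{\|k_t\|},\qquad o_t=\frac\gamma4\langle n_t,x_t^*\rangle=\frac{\gamma\,r_t\langle k_t,v_t\rangle}{4\|k_t\|},\qquad c_t=\frac{\|k_t\|^2}{(1-\gamma/4)\langle k_t,v_t\rangle}.$$

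The numbers $o_t$ and $c_t$ do not depend on $U$. By (C.4), $o_t>\alpha r_t$ and $0<c_t\le\ell$.

Let $\mathcal B_t=\{x:\|x\|\le r_t\}$ and $\mathcal C_t=\mathcal B_t\cap\{x:\langle n_t,x\rangle\le o_t\}$. Set

$$\eta f_0(x)=\langle q_0,x\rangle,\qquad\eta f_t(x)=\frac{c_t}2\operatorname{dist}(x,\mathcal C_t)^2-\frac{\mu_0\ell}2\|x\|^2\quad(1\le t<T).$$

Half the squared distance to $\mathcal C_t$ is convex, and its gradient $x-\Pi_{\mathcal C_t}x$ is 1-Lipschitz. So the curvature of $f_t$ lies between $-\mu_0L$ and $L$, and Assumptions 1 and 2 hold.

The halfspace defining $\mathcal C_t$ contains the origin, so projecting onto it does not increase the norm. The projection of $x_t^*$ onto this halfspace therefore lies in $\mathcal B_t$ and equals $\Pi_{\mathcal C_t}x_t^*$. Consequently,

$$\eta\nabla f_t(x_t^*)=c_t\Big(1-\frac\gamma4\Big)\langle n_t,x_t^*\rangle\,n_t-\mu_0\ell x_t^*=r_tUk_t-\mu_0\ell x_t^*=q_t .$$

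By induction on $t$, the run (1.1) on these losses is exactly the prescribed path.

**Uninformative queries.** Define $\tilde f_t$ in the same way as $f_t$, with $\mathcal B_t$ in place of $\mathcal C_t$. It does not depend on $U$. If $\langle n_t,y\rangle\le\alpha\|y\|$, then $\langle n_t,\Pi_{\mathcal B_t}y\rangle\le\alpha r_t<o_t$. By continuity, $\Pi_{\mathcal B_t}y'\in\mathcal C_t$ for all $y'$ near $y$. Hence

$$\langle n_t,y\rangle\le\alpha\|y\|\quad\Longrightarrow\quad f_t=\tilde f_t\ \text{ in a neighborhood of }y. \tag{C.5}$$

**Random rotation.** Suppose that $3R+3\le T\nu$. Draw $U$ uniformly at random, and condition on the random seed of the algorithm. We may assume that the algorithm respects its budgets whatever answers it receives.

Consider a modified run. A query $(t,y)$ in round $i$ is answered using $f_t$ if $t=0$ or $j_t\le3i$, and using $\tilde f_t$ otherwise. The point $x_0^*$ and the loss $f_0$ depend only on $U_1,U_2,U_3$. For $t\ge1$, the loss $f_t$ depends only on the columns with indices $j_t,\dots,j_t+3$. By induction, the queries of round $i$ in the modified run are functions of $U_1,\dots,U_{3i}$. Its output $\hat x_T$ is a function of $U_1,\dots,U_{3R+3}$.

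Call a query $(t,y)$ of round $i$ *bad* if $t\ge1$, $\;j_t>3i$ and $\langle n_t,y\rangle>\alpha\|y\|$. Call the output *bad* if $\langle Uv_T,\hat x_T\rangle>\alpha\|\hat x_T\|$.

If $j_t>3i$, then conditionally on $U_1,\dots,U_{3i}$ the vector $n_t$ is uniform on the unit sphere of their orthogonal complement. The same holds for $Uv_T$ given $U_1,\dots,U_{3R+3}$, because $v_T$ is supported on indices $j>T\nu$. By Lemma A.2, the expected number of bad events is at most

$$(N+1)\,e^{-(d-J)\alpha^2/2}\le\frac12 .$$

If no bad event occurs, (C.5) shows that the modified run coincides with the true run. In that case, using $2\alpha\le1$,

$$\|\hat x_T-x_T^*\|^2\ge\|\hat x_T\|^2-r_T\|\hat x_T\|+r_T^2\ge\tfrac34r_T^2\ge12\varepsilon^2 .$$

Averaging over $U$ and the seed, some fixed $U$ has $\mathbb E\|\hat x_T-x_T^*\|^2\ge6\varepsilon^2>\varepsilon^2D^2$. This contradicts (3.1). ∎

### C.3 Proof of Theorem 3

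Let $\Lambda=\log\frac1{4\varepsilon}\in[1,S]$. We apply Lemma C.1 with $\gamma=1$ and

$$\mu_0=\frac{\tau}{64L},\qquad b=\frac{\Lambda}{32T},\qquad\lambda=\mu_0+\frac b{2\ell}=\frac{\eta\tau T+\Lambda}{64S}\le\frac1{32},\qquad\nu=\frac{\ell\sqrt\lambda}{8}.$$

Since $\chi\le1$, we have $\ell\le2(1-\beta)$. So $b\le\ell/32\le(1-\beta)/2$ and $\nu\le1/8$. Also $r_T\ge e^{-2bT}\ge e^{-\Lambda}=4\varepsilon$.

By (C.2), $\langle k_t,v_t\rangle\ge\mu_0\ell+b/2=\lambda\ell$. By (C.3),

$$\|k_t\|\le2\lambda\ell+2\nu+\frac{3\nu^2}{1-\beta}\le\ell\sqrt\lambda\,\Big(\frac14+\Big(2+\frac3{32}\Big)\sqrt\lambda\Big)\le0.7\,\ell\sqrt\lambda .$$

Thus (C.4) holds. The dimension condition is met because $J=O(T)$ and $1/\lambda\le64S\le128T$. The theorem follows from $T\nu=\frac1{64}\sqrt{S(\eta\tau T+\Lambda)}$. ∎

### C.4 Proof of Theorem 4

The upper bound is Lemma A.3. For the lower bound, we apply Lemma C.1 with

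$$\mu_0=b=0,\qquad\nu=\frac{\gamma\sqrt{\ell(1-\beta)}}{100}\le\frac\gamma{50},\qquad\lambda=\frac{B\varsigma^2\nu^2(1-2\nu)^2}{\ell}\ge\frac{\gamma^2}{2\cdot10^4}.$$

The losses are then convex, $r_T=1\ge4\varepsilon$, and $k_t=h_t$. The first inequality in (C.4) is (C.2). By (C.3), the second holds if

$$\frac1{\sqrt\chi}\Big(1+\frac{3\nu}{1-\beta}\Big)\le\sqrt{1-\gamma/4}\;(1-2\nu). \tag{C.6}$$

Since $\ell/(1-\beta)\le2\chi$ and $\chi\ge1+\gamma$, the left side of (C.6) is at most

$$\frac1{\sqrt{1+\gamma}}+\frac{3\sqrt2\,\gamma}{100}\le1-\frac\gamma4+\frac\gamma{20}=1-\frac\gamma5 .$$

The right side is at least $(1-\gamma/7)(1-\gamma/25)\ge1-\gamma/5$, so (C.6) holds. The dimension condition is met because $J=O(T)$ and $1/(\gamma^2\lambda)=O(\gamma^{-4})$. Lemma C.1 gives $R>T\nu/3-1$, which is the stated bound. ∎
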